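# A Square-Root Law for Self-Verifying Bayesian Active Learning with K Label Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noise-free, self-terminating active learning with a known prior, for concept spaces with $K$ label values and DS dimension at most $d$. For finite $K$, we prove that one simple algorithm always has an expected sample complexity satisfying

$$SC(\varepsilon)=O(d/\varepsilon)\qquad\text{and}\qquad\int_0^1 SC(\varepsilon)\,\min\{\log(2/\varepsilon),\log K\}\,d\varepsilon=O(d\log K),$$

with absolute constants. For $d\ge2$ there are no further constraints: up to constant factors in the accuracy and in the number of requests, every nonincreasing curve obeying these two is a lower bound for some learning problem. The worst-case area under the optimal sample complexity curve is $\Theta(d\sqrt{\log K})$ for every $d\geq1$, although the worst-case passive sample complexity does not depend on $K$. With countably infinitely many label values only the first constraint remains, and the $o(1/\varepsilon)$ guarantee known for binary classification fails already at $d=1$.

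## 1 Introduction and Background

In pool-based *active learning*, a learner looks through a large supply of unlabeled examples and chooses, one at a time, which to have labeled. The hope is to reach error rate $\varepsilon$ with far fewer label requests than the order $1/\varepsilon$ needed by a passive learner. In the worst case over targets, this hope fails for classes as simple as intervals [Das05, HY15]. For each fixed target in a binary class of finite VC dimension, however, $o(1/\varepsilon)$ noise-free requests suffice [BHV10, Han09, Han12], and the possible fixed-target rates for binary classes have since been classified [HKMV24]. The difficulty is that the learner may be unable to *verify* that it has succeeded, and so may not know when to stop.

Yang, Hanneke and Carbonell [YHC11] showed that a prior removes this difficulty. If the target is drawn from a known distribution on a binary VC class, a self-terminating algorithm reaches expected error $\varepsilon$ with $o(1/\varepsilon)$ expected requests. They also showed that no single $o(1/\varepsilon)$ function serves for all priors, even with prior-dependent constants. These results leave open how large the saving must be, how late it can begin, and which property of the learning problem produces it.

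Multiclass learning is a natural place to test the last point. Passive learning with $K$ label values is governed by the DS dimension $d$ [DS14, BCD+22], and Pabbaraju [Pab26] recently proved that $O(d/\varepsilon)$ examples suffice whatever $K$ is. If the saving followed from passive learnability alone, it too would be independent of $K$. For finite $K$ the bare statement $o(1/\varepsilon)$ does carry over, by solving the one-versus-rest problems separately, but this gives no quantitative information. We therefore ask the following question.

*Given only $d$ and $K$, which sample complexity curves can a prior force on a self-terminating active learner?*

For $d\ge 2$ we answer it up to constant factors, in the noise-free model of [YHC11] with unlimited unlabeled data. After the definitions in Section 2, Section 3 gives an example in which every active learner needs $\Omega(d/\varepsilon)$ requests on about $\sqrt{\log K}$ consecutive geometric scales of $\varepsilon$. Section 4 proves the two inequalities of the abstract, for an algorithm that alternates Query by Committee [SOS92, FSST97] with random sampling. Together these give the $\Theta(d\sqrt{\log K})$ law. Section 5 removes the algorithm's need to know the data distribution, and separately proves the same law for learning without a prior. Section 6 shows that, for $d\ge2$, the two inequalities are the only constraints.

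The square root has a simple explanation. The labels of a moderately large sample carry about $d\log K$ bits. To hold an active learner to the passive rate at accuracy $2^{-j}$, a prior must hide small regions whose discovery reveals about $dj$ of those bits. Doing so for $j=1,\dots,k$ uses about $dk^2$ bits.

Several ingredients come from earlier work. Our examples extend the prior on dyadic intervals in [YHC11, Section 6]. Labels that encode part of the target are a familiar device in multiclass learning [DS14]. Our potential function adapts the halving argument [Lit88] to fresh unlabeled samples. Measuring a version space on such samples goes back to Hanneke's shattering probabilities [Han09, Han12], which Goel, Hanneke, Moran and Shetty [GHMS23] used as potentials to count mistakes.

## 2 Definitions and Preliminaries

The instance space $\mathcal X$ is a standard Borel space with a *data distribution* $\mathcal D$, and $X_1,X_2,\dots$ is an i.i.d. sequence from $\mathcal D$. The label space $\mathcal Y$ has $K\ge2$ elements, where $K=\infty$ means countably infinite. The *concept space* $\mathbb C$ is a set of measurable maps $\mathcal X\to\mathcal Y$. The *target* $h^*\in\mathbb C$ is drawn from a *prior* $\pi$, independently of the data, and $h^*(x)$ is jointly measurable in $x$ and the underlying randomness. The error rate of a classifier is $\mathrm{er}(h)=\mathcal D(\{x:h(x)\ne h^*(x)\})$.

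As in [YHC11], an algorithm receives $(\varepsilon,\mathcal D,\pi)$, sequentially requests labels $h^*(X_i)$ of its choice, halts almost surely, and returns a classifier $\hat h$. It is *correct* if $\mathbb E[\mathrm{er}(\hat h)]\le\varepsilon$. Its *sample complexity* $SC(\varepsilon)=SC(\varepsilon,\mathcal D,\pi)$ is its expected number of requests. Logarithms are base 2, we write $b=\log K$, and $O,\Omega,\Theta$ hide only absolute constants.

A *pseudo-cube* is a finite nonempty set $P\subseteq\mathcal Y^k$ such that, for each $z\in P$ and each coordinate, some element of $P$ differs from $z$ in exactly that coordinate. Coordinate projections of pseudo-cubes are pseudo-cubes. The *DS dimension* of $\mathbb C$ is the largest $k$ such that the label patterns of $\mathbb C$ on some $k$ points contain a pseudo-cube. For $K=2$ it is the VC dimension. Throughout, $d\ge1$ is an integer upper bound on it. We use three known facts.

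**(F1)** [Pab26, Corollary 1.1] There is a passive learner whose error, from $m$ random labeled examples, is $O((d+\log(2/\delta))/m)$ with probability $1-\delta$, for every $\mathcal D$ and every target in $\mathbb C$. Integrating, its expected error is at most $c_0d/(m+1)$, for an absolute constant $c_0\ge1$.

**(F2)** [HL95] For finite $K$ and $k\ge d$, a class of Natarajan dimension at most $d$ has at most $\sum_{i\le d}\binom ki\binom K2^i\le(ekK^2/d)^d$ patterns on $k$ points. This applies to $\mathbb C$, since the Natarajan dimension is at most the DS dimension.

**(F3)** [LW49] If $T\subseteq\mathcal Y^{k+1}$ is finite and $T_i$ is its projection omitting coordinate $i$, then $|T|^k\le\prod_i|T_i|$.

Finally, put $\lambda(\varepsilon)=\min\{\log(2/\varepsilon),\,b\}$.

**Definition 1.** A nonincreasing function $s:(0,1]\to[0,\infty)$ is *$(d,K)$-admissible* if $s(\varepsilon)\le d/\varepsilon$ for all $\varepsilon$ and, when $K$ is finite,

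$$\int_0^1s(\varepsilon)\lambda(\varepsilon)\,d\varepsilon\le db.$$

## 3 An Example: Intervals with Informative Labels

The target in this section hides a sequence of ever shorter intervals, and the label of each interval names all the earlier ones. This keeps the DS dimension small, but gives no help in finding the next interval. We describe the construction in the generality needed for Section 6.

Let $\mathcal D$ be uniform on $[0,1)$. A *cell of depth $i$* is an interval $[a4^{-i},(a+1)4^{-i})$ with $a\in\{0,\dots,4^i-1\}$. A *schedule* consists of:

- a finite or infinite sequence of nonempty *groups* $G_1,G_2,\dots$ of positive integers, each lying entirely below the next;
- numbers $p_i\ge0$ with $\sum_{i\in G_g}p_i\le1/2$ for every $g$.

Consider sequences $I=(I_1,I_2,\dots)$ in which $I_g$ is either empty or a cell with depth in $G_g$. The concept space consists of the classifiers

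$$h_I(x)=\begin{cases}(I_1,\dots,I_{g-1})&\text{if $g$ is the least index with }x\in I_g,\\ *&\text{if $x$ lies in no }I_g.\end{cases}$$

The empty tuple is a label different from $*$. Under the prior the $I_g$ are independent. For each $i\in G_g$, with probability $p_i$ the set $I_g$ is a uniformly random cell of depth $i$, and with the remaining probability it is empty.

Suppose there are $M<\infty$ groups, and let $e_g=\max G_g$ for $g<M$. The number $n_g$ of possible values of $I_g$ lies between $2$ and $2\cdot4^{e_g}$. There are at most $1+\sum_{g\le M}\prod_{g'<g}n_{g'}\le2\prod_{g<M}n_g$ label values, so

$$\log(\text{number of label values})\le1+\sum_{g<M}(2e_g+1).\tag{1}$$

The *$m$-fold problem* consists of $m$ disjoint copies of $[0,1)$, each of mass $1/m$. Each copy has its own independent target, and all copies use the same label values.

**Lemma 1.** *The $m$-fold problem has DS dimension at most $2m$. If every group is a singleton, it has DS dimension at most $m$.*

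*Proof.* By projection and the pigeonhole principle, it suffices to treat $m=1$. Give the label $(I_1,\dots,I_{g-1})$ rank $g$, and give $*$ rank $0$. Let $P$ be a pseudo-cube of patterns on points $x_1<\dots<x_k$, with $k\ge2$. Let $y=(I_1,\dots,I_{g-1})$ be a label of the largest rank occurring in $P$.

Consider any $z\in P$ with $z_a=y$ for some $a$. At a point of $I_1\cup\dots\cup I_{g-1}$, its label is determined by $y$. At any other point its label is $y$ or $*$, because no higher rank occurs. For $a'\ne a$, a neighbor of $z$ in direction $a'$ also has $y$ in coordinate $a$. That neighbor must therefore be obtained by switching coordinate $a'$ between $y$ and $*$. Repeated switching shows that $P$ contains the all-$y$ pattern, and hence every pattern with one $*$ and $y$ elsewhere.

If $k=3$, the pattern $(y,*,y)$ requires an interval containing $x_1$ and $x_3$ but not $x_2$. If $k=2$ and $G_g=\{i\}$, the patterns $(y,y)$ and $(y,*)$ require the depth-$i$ cell of $x_1$ both to contain and to omit $x_2$. Both are impossible. ∎

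**Lemma 2.** *In the $m$-fold problem, let $p_i>0$. Every algorithm with expected error at most $p_i4^{-i}/70$ makes at least $m4^i/70$ requests in expectation.*

*Proof.* Fix one copy. Let $N'$ be the number of requests in it, and $\mathrm{er}'$ the error of the output under the uniform distribution on it. We show that

$$4^{-i}\,\mathbb E[N']+\frac{4^i}{p_i}\,\mathbb E[\mathrm{er}']\ge\frac1{35}.\tag{2}$$

Averaging (2) over the copies gives the lemma.

Let $i\in G_g$. Condition on the unlabeled data, the algorithm's randomness, the targets in the other copies, and $I_1,\dots,I_{g-1}$. Let $h_0$ be the classifier given by these $g-1$ sets alone. The *null run* is the run in which requests in this copy are answered by $h_0$. Put $t=\lfloor4^i/16\rfloor$.

Let $E$ be the event that $I_g$ is empty or has depth at least $i$, and $E'$ the event that it has depth exactly $i$. Then $\mathbb P(E)\ge1/2$ and $\mathbb P(E')=p_i$. Given either event, a fixed point lies in $I_g\cup I_{g+1}\cup\cdots$ with probability at most $\sum_{j\ge i}4^{-j}=\frac434^{-i}$. So with conditional probability at least $11/12$, the target agrees with $h_0$ on the first $t$ requests of the null run in this copy (or on all of them, if there are fewer).

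If the null run makes more than $t$ requests in this copy, then $\mathbb E[N']\ge\frac12\cdot\frac{11}{12}\cdot\frac{4^i}{16}\ge4^i/35$.

Otherwise it returns a fixed classifier $\hat h_0$. Given $E'$, the true run returns $\hat h_0$ with probability at least $11/12$. Call a depth-$i$ cell *free* if it misses $I_1\cup\dots\cup I_{g-1}$. That union is made of depth-$i$ cells and has length at most $1/3$, so $I_g$ is free with probability at least $2/3$.

The intervals after $I_g$ have total length at most $4^{-i}/3$. Two targets with different free cells $I_g$ therefore disagree on length at least $\frac434^{-i}$. Hence at most one free cell is compatible with $\hat h_0$ having error below $\frac234^{-i}$, and that cell has probability at most $1/4$. It follows that

$$\mathbb E[\mathrm{er}']\ge p_i\Big(\frac23-\frac14-\frac1{12}\Big)\cdot\frac234^{-i}=\frac29p_i4^{-i}.$$

In both cases (2) holds conditionally, and so it holds unconditionally. ∎

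Now take $m=d$, groups $\{1\},\dots,\{k\}$, and $p_i=1/2$. By (1) there are at most $2^{k^2}$ label values, and by Lemma 1 the DS dimension is at most $d$. Applying Lemma 2 with the $i$ for which $4^{-i}/560<\varepsilon\le4^{-i}/140$ shows that every correct algorithm has

$$SC(\varepsilon)\ge\frac{d}{39200\,\varepsilon}\qquad\text{for all }\ \frac{4^{-k}}{560}<\varepsilon\le\frac1{560}.\tag{3}$$

With $K$ label values we may take $k=\lfloor\sqrt b\rfloor$. If $K=\infty$ we may use infinitely many singleton groups, and then (3) holds for every $\varepsilon\le1/560$. Thus the theorem of [YHC11] fails for infinite label spaces, even at DS dimension one.

## 4 Main Result

In this section we show that the example is as bad as possible. The key step is a lemma that does not involve the prior. It supplies a potential of size $O(db)$ under which, for any chosen $r\in[1,b]$, most points behave in one of two ways: every answer reveals $2^{-r}$ bits, or every unexpected answer reveals $r$ bits.

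Fix $\mathcal D$ and a countable set $\mathbb C_0\subseteq\mathbb C$ that is dense for the distance $\mathcal D(h\ne h')$. Almost surely, any finitely many requested labels are consistent with a member of $\mathbb C_0$. To see this, choose $h_j\in\mathbb C_0$ within $2^{-j}$ of the target. By the Borel–Cantelli lemma, almost surely each $X_i$ satisfies $h_j(X_i)=h^*(X_i)$ for all large $j$. For $V\subseteq\mathbb C_0$, write $V[x,y]=\{h\in V:h(x)=y\}$.

**Lemma 3.** *Let $K$ be finite. There is a function $\Psi$ from nonempty subsets of $\mathbb C_0$ to $[0,64db]$, nondecreasing under inclusion, with the following property. For every nonempty $V\subseteq\mathbb C_0$ and every $r\in[1,b]$, there are a set $A\subseteq\mathcal X$, a classifier $f$, and a countably-valued function $w:\mathcal X\setminus A\to(0,\infty)$, all measurable, such that*

$$\int_{\mathcal X\setminus A}\frac{d\mathcal D}{w}\le\frac2r$$

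*and, for almost every $x$ and every $y$ with $V[x,y]\ne\emptyset$,*

$$\Psi(V)-\Psi(V[x,y])\ge\begin{cases}2^{-r}&\text{if }x\in A,\\ w(x)&\text{if }x\notin A\text{ and }y\ne f(x).\end{cases}$$

*Proof.* Let $N_V(S)$ be the number of patterns of $V$ on a tuple $S$, and let $H_k(V)=\mathbb E[\log N_V(S)]$ for $S\sim\mathcal D^k$. For $l\ge0$ put $k_l=d(2K)^{6(l+1)}$. By (F2),

$$H_{k_l}(V)\le d\big(\log e+6(l+1)(b+1)+2b\big)\le16(l+1)db.$$

Hence $\Psi(V)=\sum_{l\ge0}2^{-l}H_{k_l}(V)$ is nondecreasing in $V$ and lies in $[0,64db]$.

*Votes.* Fix $V$ and $l$, and write $k=k_l$. Draw $S\sim\mathcal D^k$, and then draw a pattern uniformly from the patterns of $V$ on $S$. If all members of $V$ with that pattern give $x$ the label $y$, say that the pattern *votes for $y$* at $x$. If they disagree at $x$, say that it *abstains*. Let $q_l(x,y)$ and $u_l(x)$ be the probabilities of these outcomes, so that $u_l(x)+\sum_yq_l(x,y)=1$.

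A pattern of $V[x,y]$ either votes for $y$ or abstains at $x$. Thus $\mathbb E[N_{V[x,y]}(S)/N_V(S)]\le q_l(x,y)+u_l(x)$. Jensen's inequality, and monotonicity of the other terms of $\Psi$, give

$$\Psi(V)-\Psi(V[x,y])\ge2^{-l}\log\frac1{q_l(x,y)+u_l(x)}.\tag{4}$$

*Abstentions are rare.* If a fraction $\alpha$ of the patterns on $S$ abstain at $x$, then $N_V(S,x)\ge(1+\alpha)N_V(S)$. Since $\log(1+\alpha)\ge\alpha$ on $[0,1]$,

$$\int u_l\,d\mathcal D\le H_{k+1}(V)-H_k(V)\le\frac{H_k(V)}k.$$

The last step holds because (F3) gives $kH_{k+1}(V)\le(k+1)H_k(V)$. By Markov's inequality and $8b^2\le K^5$,

$$\mathcal D\Big(u_l>\frac1{4K}\Big)\le\frac{64(l+1)bK}{(2K)^{6(l+1)}}\le\frac{(l+1)b}{64^lK^5}\le\frac{4^{-l}}{8b}.$$

Let $\ell(x)$ be the least $l$ with $u_l(x)\le1/(4K)$. It is finite almost everywhere, and $\mathcal D(\ell\ge l)\le4^{-l}/(2b)$ for $l\ge1$. Let $f(x)$ be the first label maximizing $q_{\ell(x)}(x,\cdot)$. There are three cases.

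*Case 1: $\ell(x)=l\ge1$.* For $y\ne f(x)$ we have $q_l(x,y)+u_l(x)\le(1+u_l(x))/2\le9/16$. By (4) the decrease is at least $2^{-l-1}$. Set $w(x)=2^{-l-1}$.

*Case 2: $\ell(x)=0$ and $q_0(x,f(x))\ge1-2^{-r}$.* For $y\ne f(x)$ we have $q_0(x,y)+u_0(x)\le2^{-r}$, so the decrease is at least $r$. Set $w(x)=r$.

*Case 3: $\ell(x)=0$ and $q_0(x,f(x))<1-2^{-r}$.* Put $x$ in $A$. Since $r\le b$, we have $u_0(x)\le2^{-r}/4$. So every $y$ has $q_0(x,y)+u_0(x)\le1-\frac342^{-r}$, and the decrease is at least $\frac34(\log e)2^{-r}\ge2^{-r}$.

Finally,

$$\int_{\mathcal X\setminus A}\frac{d\mathcal D}w\le\frac1r+\sum_{l\ge1}2^{l+1}\frac{4^{-l}}{2b}=\frac1r+\frac1b\le\frac2r.\qquad∎$$

The potential is used only in the analysis. The algorithm itself does not need $\mathbb C$ or $d$. It works in rounds $t=0,1,\dots$. Let $\pi_t$ be the posterior at the start of round $t$, and define

$$v_t(x)=\mathbb P_{h,h'\sim\pi_t}\big(h(x)\ne h'(x)\big),\qquad\Phi_t=\int v_t\,d\mathcal D,$$

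where $h,h'$ are independent. Round $t$ proceeds as follows.

1. If $\Phi_t\le\varepsilon$, halt and return a sample from $\pi_t$.
2. Scan fresh unlabeled examples, drawing two classifiers from $\pi_t$ for each. Request the label of the first example on which the two disagree.
3. Request the label of the next fresh example.

Step 2 is the Query by Committee rule. The point it selects has density $v_t/\Phi_t$ with respect to $\mathcal D$.

**Theorem 1.** *There is an absolute constant $c_1$ such that, for every $2\le K\le\infty$, every $\mathbb C$ of DS dimension at most $d$, and all $\mathcal D$ and $\pi$, this algorithm is correct and $\varepsilon\mapsto SC(\varepsilon,\mathcal D,\pi)/c_1$ is $(d,K)$-admissible.*

*Proof.* Consider the run that never halts, skipping step 2 when $\Phi_t=0$. Let $\mathcal F_t$ be its history before round $t$, and let $\tau_\varepsilon=\min\{t:\Phi_t\le\varepsilon\}$. Then $SC(\varepsilon)=2\,\mathbb E[\tau_\varepsilon]$, which is nonincreasing in $\varepsilon$. Given $\mathcal F_t$, a posterior sample has expected error $\Phi_t$. So the algorithm is correct, provided it halts almost surely.

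*The pointwise bound.* Apply the learner of (F1) to the examples from step 3 of rounds $t,\dots,t+m-1$, and call its output $\tilde h$. By the triangle inequality, $\Phi_{t+m}\le2\,\mathbb E[\mathrm{er}(\tilde h)\mid\mathcal F_{t+m}]$. Hence $\mathbb E[\Phi_{t+m}\mid\mathcal F_t]\le2c_0d/m$. With $m=\lceil4c_0d/\varepsilon\rceil$, Markov's inequality gives $\mathbb P(\Phi_{t+m}>\varepsilon\mid\mathcal F_t)\le1/2$ for every $t$. Therefore $\mathbb E[\tau_\varepsilon]\le2m=O(d/\varepsilon)$.

*The integral bound.* Let $K$ be finite, and let $V_t$ be the set of members of $\mathbb C_0$ consistent with the labels seen before round $t$. Put $\Delta_t=\mathbb E[\Psi(V_t)-\Psi(V_{t+1})\mid\mathcal F_t]\ge0$. When $\Phi_t>0$, apply Lemma 3 to $V_t$ with

$$r=\min\{b,\ 1+\log\Phi_t^{-1/2}\}.$$

If two classifiers disagree at $x$, one of them disagrees with $f$ there. So $\mathbb P(h^*(x)\ne f(x)\mid\mathcal F_t)\ge v_t(x)/2$. Given $\mathcal F_t$, the point selected in step 2 is independent of $h^*$. Hence

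$$\Delta_t\ge\frac1{\Phi_t}\left(2^{-r}\int_Av_t\,d\mathcal D+\frac12\int_{\mathcal X\setminus A}v_t^2\,w\,d\mathcal D\right).$$

By the Cauchy–Schwarz inequality, $\int_{\mathcal X\setminus A}v_t^2w\,d\mathcal D\ge\frac r2\big(\int_{\mathcal X\setminus A}v_t\,d\mathcal D\big)^2$. The integral of $v_t$ over either $A$ or its complement is at least $\Phi_t/2$, so

$$\Delta_t\ge\min\{2^{-r}/2,\ r\Phi_t/16\}.$$

Our choice of $r$ gives $2^{-r}\ge\sqrt{\Phi_t}/2$ and $r\le2/\sqrt{\Phi_t}$, so the second term is the smaller. Also $r\ge\lambda(\Phi_t)/2$. Thus $\Delta_t\ge\Phi_t\lambda(\Phi_t)/32$, where we set $\lambda(0)=b$. Since $0\le\Psi\le64db$, summing over $t$ gives

$$\sum_{t\ge0}\mathbb E[\Phi_t\lambda(\Phi_t)]\le2048\,db.$$

For $a\in(0,1]$ we have $\int_0^a\lambda\le a\min\{\log(2e/a),b\}\le3a\lambda(a)$. Therefore

$$\int_0^1\lambda(\varepsilon)\sum_{t\ge0}\mathbb P(\Phi_t>\varepsilon)\,d\varepsilon\le3\sum_{t\ge0}\mathbb E[\Phi_t\lambda(\Phi_t)]=O(db).\tag{5}$$

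Since $\mathbb E[\tau_\varepsilon]\le\sum_t\mathbb P(\Phi_t>\varepsilon)$, the theorem follows. ∎

**Corollary 1.** *For every $d\ge1$ and every finite $K\ge2$,*

$$\sup_{(\mathcal X,\mathbb C,\mathcal D,\pi)}\ \inf_{\text{correct algorithms}}\ \int_0^1SC(\varepsilon,\mathcal D,\pi)\,d\varepsilon=\Theta\big(d\sqrt{\log K}\big),$$

*where the supremum is over problems with $K$ label values and DS dimension at most $d$.*

*Proof.* Let $s$ be admissible and put $\varepsilon_0=2^{-\sqrt b}$. The pointwise bound gives $\int_{\varepsilon_0}^1s\le d\sqrt b$. On $(0,\varepsilon_0]$ we have $\lambda\ge\sqrt b$, so the integral bound gives $\int_0^{\varepsilon_0}s\le d\sqrt b$. Theorem 1 now yields the upper bound. For the lower bound, integrate (3) with $k=\lfloor\sqrt b\rfloor$. ∎

In particular, for finite $K$ our algorithm has $\varepsilon\,SC(\varepsilon)\le\int_0^\varepsilon SC\to0$ as $\varepsilon\to0$. For $K=2$ this recovers the theorem of [YHC11].

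## 5 Dependence on $\mathcal D$ and $\pi$ in the Learning Algorithm

The algorithm uses $\mathcal D$ only in step 1. As in [YHC11, Section 5], unlabeled data can take its place. Estimate $\Phi_t$ by the frequency with which fresh pairs of posterior samples disagree on fresh unlabeled examples. By Hoeffding's inequality, finitely many trials give an estimate within $\varepsilon/8$ of $\Phi_t$, except with probability $\varepsilon/(4(t+1)^2)$. Halt when the estimate is at most $3\varepsilon/8$, which always happens if $\Phi_t=0$.

The probability of halting with $\Phi_t>\varepsilon/2$ is less than $\varepsilon/2$, so the modified algorithm is correct. Whenever $\Phi_t\le\varepsilon/4$, it halts with conditional probability at least $3/4$. Repeating the proof of the pointwise bound, and separately counting the rounds with $\Phi_t>\varepsilon/4$, we obtain

$$SC(\varepsilon)\le\min\Big\{O(d/\varepsilon),\ 2+2\sum_t\mathbb P(\Phi_t>\varepsilon/4)\Big\}.$$

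By (5) and the monotonicity of $\lambda$, this is again at most a constant times an admissible function. So unlabeled examples and posterior samples are enough.

If we give up self-termination, the square-root law holds without a prior. A *budget-based* algorithm takes $n\ge0$, makes at most $n$ requests, and returns a classifier $\hat h_n$.

**Theorem 2.** *Let $K$ be finite and let $\mathbb C$ have DS dimension at most $d$. There is a budget-based algorithm, given $\mathbb C$ and $\mathcal D$ but no prior, such that for every fixed target in $\mathbb C$,*

$$\sum_{n\ge0}\mathbb E[\mathrm{er}(\hat h_n)]=O\big(d\sqrt{\log K}\big).$$

*For every $d$ and finite $K$, this order is optimal in the worst case over $\mathbb C$, $\mathcal D$ and the target.*

*Proof.* Fix $r=\sqrt b$. Maintain the set $V$ of members of $\mathbb C_0$ consistent with all labels seen, and recompute the objects $A,f,w$ of Lemma 3 after every request. In stage $j=1,2,\dots$, first request labels of points from $\mathcal D(\cdot\mid A)$ for as long as $\mathcal D(A)>0$. Then record $f_j=f$, and request the label of one point with density proportional to $1/w$. Such a point can be found in the pool by choosing a level set of $w$ with the appropriate probability and taking the next example in it.

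Each request of the first kind lowers $\Psi$ by at least $2^{-r}$. So there are at most $n_0=\lceil64db\,2^r\rceil$ of them in the entire run, and $f_j$ is available after at most $n_0+j$ requests. The last request of stage $j$ lowers $\Psi$, in conditional expectation, by at least

$$\frac{\mathrm{er}(f_j)}{\int d\mathcal D/w}\ge\frac r2\,\mathrm{er}(f_j).$$

Hence $\sum_j\mathbb E[\mathrm{er}(f_j)]\le128\,d\sqrt b$. For $n>n_0$, return $f_{n-n_0}$. For $n\le n_0$, use the passive learner of (F1). These small budgets contribute

$$\sum_{n\le n_0}\min\Big\{1,\frac{c_0d}{n+1}\Big\}=O\big(d\log(n_0/d)\big)=O(d\sqrt b).$$

For optimality, take any budget-based algorithm, and let $R(n)$ be its expected error under the prior used in (3), with $k=\lfloor\sqrt b\rfloor$. We may assume that $\sum_nR(n)<\infty$. Following [YHC11], run it with budget $n_\varepsilon=\min\{n:R(n)\le\varepsilon\}$. This gives a correct algorithm, so $\sum_nR(n)\ge\int_0^1n_\varepsilon\,d\varepsilon=\Omega(d\sqrt b)$ by (3). Some target does at least as badly as this average. ∎

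## 6 Inherent Dependence on $\pi$ in the Sample Complexity

Theorem 1 places two prior-independent constraints on the sample complexity curve. We now show that for $d\ge2$ there are no others.

**Theorem 3.** *There is an absolute constant $c_2>0$ with the following property. Let $d\ge2$ and $2\le K\le\infty$, and let $s$ be $(d,K)$-admissible. Then there is a problem $(\mathcal X,\mathbb C,\mathcal D,\pi)$, with at most $K$ label values and DS dimension at most $d$, on which every correct algorithm satisfies*

$$SC(c_2\varepsilon,\mathcal D,\pi)\ge c_2\,s(\varepsilon)\qquad\text{for all }\varepsilon\in(0,1].$$

*Proof.* We turn $s$ into a schedule. Put $\sigma=s/d$ and $\varepsilon_1=1$. For $i\ge2$ let $\varepsilon_i=\sup\{\varepsilon:\sigma(\varepsilon)>4^{i-1}\}$, with $\sup\emptyset=0$. Since $\sigma(\varepsilon)\le1/\varepsilon$, we have $\varepsilon_i\le4^{1-i}$. Define

$$p_i=4^{i-1}\varepsilon_i/100\le1/100.$$

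Scan $i=1,2,\dots$ and close the current group as soon as its total $p$-mass exceeds $1/8$. If only finitely many groups close, append the remaining integers to the last closed group. If none closes, use a single group. Every group has mass at most $1/2$, and if there are several groups, each has mass greater than $1/8$.

Consider the $\lfloor d/2\rfloor$-fold problem for this schedule. By Lemma 1 its DS dimension is at most $d$.

*The number of label values.* The label set is countable, which settles the case $K=\infty$. Let $K$ be finite. For $i\ge2$ and $\varepsilon<\varepsilon_i$, we have $\sigma(\varepsilon)>4^{i-1}$ and $\lambda(\varepsilon)\ge\min\{i,b\}$. Hence

$$\sum_{i\ge2}4^{i-1}\varepsilon_i\min\{i,b\}\le\int_0^1\lambda(\varepsilon)\sum_{i\ge2}4^{i-1}\mathbb I[\sigma(\varepsilon)>4^{i-1}]\,d\varepsilon\le\frac43\int_0^1\sigma\lambda\le\frac43b.$$

Adding the term $i=1$ gives $\sum_ip_i\min\{i,b\}\le0.03\,b$. In particular the number $M$ of groups is finite. If $M=1$, there are two label values.

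Suppose $M\ge2$. For $g<M$, the group $G_{g+1}$ has mass greater than $1/8$ and lies above $e_g$. So

$$\sum_{g<M}\min\{e_g,b\}\le8\sum_ip_i\min\{i,b\}\le0.24\,b.$$

This forces $e_g<b$ for each $g<M$, and hence $\sum_{g<M}e_g\le0.24\,b$. By (1), the logarithm of the number of label values is at most $4\sum_{g<M}e_g<b$.

*The lower bound.* Given $\varepsilon$, let $i\ge1$ be least with $\sigma(\varepsilon)\le4^i$. Then $\varepsilon\le\varepsilon_i$, so $p_i>0$ and $\varepsilon/28000\le p_i4^{-i}/70$. By Lemma 2,

$$SC(\varepsilon/28000)\ge\lfloor d/2\rfloor\,4^i/70\ge s(\varepsilon)/210.$$

The theorem follows with $c_2=1/28000$. ∎

Theorem 3 does not cover $d=1$, where we have determined the worst-case area but not the full family of curves. Both it and Corollary 1 concern the worst case over concept spaces with given $d$ and $K$. We leave open a characterization of the area for each individual concept space.
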